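\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{In-Context Factual Recall Emerges from\\ Pretraining on Isolated Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs that transformers learn in context usually train them on sequences containing several examples of one task. We show that in-context factual recall needs no such data. In this task a model reads (subject, answer) pairs produced by a hidden relation, names the relation, and applies it to a new subject using facts stored in its weights. Earlier theory fine-tunes attention on two-example prompts, on top of a hand-built MLP. We instead pretrain a one-layer transformer with a standard recency bias on three-token sentences, each stating one fact, and do no fine-tuning. We prove that gradient descent on a wide model yields Bayesian posterior sampling, up to arbitrarily small error, on every prompt of every length. This holds for MLPs of any depth with any standard activation, and for any set of bijective relations in which the subject alone does not make one answer too likely. The proof finds the pretrained memory in closed form and shows that it matches each subject to its own answer through the rearrangement inequality. Under further assumptions, we prove the same emergence with feature learning, with a number of parameters nearly linear in the number of facts, and for every near-optimal predictor trained with input noise. Memorizing the facts does not by itself imply the result.
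\end{abstract}

\section{Introduction}

Large language models can infer a task from a few demonstrations in their prompt \citep{brown}. This ability, \emph{in-context learning} (ICL), appears after pretraining on text that was not written to teach it. Most theoretical accounts nevertheless place the structure of a prompt in the training data. Some train directly on few-shot prompts \citep{garg,zhang,causal}. Others pretrain on long documents governed by one latent task \citep{xie,wies}. In both cases, combining several examples of a task is rewarded during training.

Many prompts also draw on knowledge held in the weights. To complete ``Peru $\to$ Lima, Kenya $\to$ Nairobi, Norway $\to$ ?'', a model has to find a relation that fits both pairs and then look up a fact about Norway. \citet{huang} formalize this as \emph{in-context factual recall} (IC-recall). They construct a quadratic MLP that stores the facts, freeze it, and prove that fine-tuning attention on two-example prompts solves the task. They leave pretrained memories and end-to-end training open. Behind this lies a more basic question, raised explicitly by \citet{vasudeva}:
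\begin{center}
\emph{Can a model that was only trained to store facts already use them in context?}
\end{center}
We prove that it can, even when no training sequence mentions two subjects.

\subsection{Our Results}

Our model is one attention head with the ALiBi recency bias \citep{alibi}, followed by an MLP. It is pretrained to predict the last token of three-token sentences. At test time it reads $k$ demonstrations, emits a relation token as a one-step chain of thought, reads the query, and answers.

In Section~\ref{sec:memory} we determine the memory that gradient descent learns with the cross-entropy loss in the wide limit. It has a closed form for every set of bijective relations, every MLP depth and every non-affine activation with polynomially bounded derivative. For a quadratic MLP, its relation logits are those built by hand in \citet{huang}.

In Section~\ref{sec:main} we prove the main result, Theorem~\ref{thm:main}: the pretrained model samples from the Bayes posterior of IC-recall at all context lengths. It uses no fine-tuning samples, and the demonstrations need not identify the relation. The recency bias orders the subjects and the answers in the same way. The learned memory scores a relation by a supermodular function of the attention weights that it pairs up. By the rearrangement inequality, the top-scoring relations are exactly those that agree with every demonstration.

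Theorem~\ref{thm:main} is asymptotic in width, and its hidden features barely move. Section~\ref{sec:beyond} shows that the phenomenon depends on neither feature.
\begin{itemize}
\item \textbf{Feature learning.} For pairwise uniform relations and a quadratic MLP, it holds at every step of mean-field training of attention and both MLP layers, for every step size (Theorem~\ref{thm:feature}).
\item \textbf{Near-optimal size.} For $N$ balanced facts and up to $K$ demonstrations, one gradient step and $N\cdot\mathrm{poly}(K,\log N)$ parameters suffice (Theorem~\ref{thm:capacity}).
\item \textbf{Arbitrary predictors.} If the MLP input carries Gaussian noise, the MLP can be replaced by any predictor whose pretraining loss is close enough to optimal, however it was obtained (Theorem~\ref{thm:blackbox}).
\end{itemize}
We also exhibit a perfect memory on which every attention pattern fails (Proposition~\ref{prop:negative}). The result therefore depends on which memory training selects.

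\subsection{Related works}

\paragraph{In-context factual recall.}
The closest work is \citet{huang}, from which we take the task, the intermediate relation token and the pretraining on pairs. They discover a pairwise attention pattern, and observe that the logit gap between the true relation and the one swapping two answers is a product of two differences of attention weights. That identity is the two-example quadratic case of Lemma~\ref{lem:rearrange} and was our starting point. Their evidence for pretrained MLPs is experimental. \citet{vasudeva} find empirically that pretraining does not suffice in a setting without relation tokens, where the model must answer directly. Our model also fails if it must answer directly.

\paragraph{Data that produce in-context learning.}
Experiments link ICL to bursty data \citep{chan} and to parallel structures within a document \citep{parallel}. \citet{wibisono} prove that co-occurrence models can complete analogies. Their task-selection theorem has two relations with disjoint answers, and each training sentence contains two examples of the same relation. In our setting all relations share the same answers and each sentence holds one fact, so the model must work out which answer belongs to which subject.

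\paragraph{Associative memories.}
\citet{recall} and \citet{garcia} construct MLP memories with nearly one parameter per fact, the latter using a Hebbian rule with a sketched quadratic kernel. \citet{vural} analyze gradient training with non-orthogonal embeddings. These works retrieve one fact at a time. Theorem~\ref{thm:capacity} uses a similar signal-versus-interference calculation, applied to inputs that superpose many facts.

\paragraph{Tools from earlier work.}
We use the kernel description of deep networks \citep{daniely}, lazy training \citep{lazy} and the mean-field scaling \citep{mei}. Convergence of gradient descent to a max-margin direction is due to \citet{soudry} and \citet{ji}, and to \citet{thrampoulidis} when several next tokens are valid. We compute this direction for factual data. It is a minimum-norm interpolant, a coincidence studied in general by \citet{hsu}. The supermodular rearrangement inequality is due to \citet{lorentz}. Encoding order by graded activation is an old idea in models of human memory \citep{page}.

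\section{Preliminaries}
\label{sec:prelim}

\subsection{Transformer architecture}

\paragraph{Vocabulary.}
The tokens are $n\ge2$ subjects $\cS$, $n$ answers $\cA$, and $M\ge 2$ relations $\cR$. Every relation is a bijection $\cS\to\cA$, so there are $N=nM$ facts $(s,r,r(s))$. Let
\[
\mu(s,a)=\frac1M\,\bigl|\{r\in\cR: r(s)=a\}\bigr| .
\]
The rows and columns of $\mu$ sum to one. We call $\cR$ \emph{balanced} if $\mu\equiv1/n$.

\paragraph{Embedding.}
Except in Theorem~\ref{thm:capacity}, the embeddings $\phi(u)\in\R^d$ are fixed and orthonormal. We write $x_u=\ip{x}{\phi(u)}$.

\paragraph{Architecture.}
Fix a slope $\lambda>0$. On input $(u_1,\dots,u_\ell)$, attention with a residual connection and normalization computes
\[
\omega_j\propto\exp\bigl(\phi(u_j)^\top W^{KQ}\phi(u_\ell)-\lambda(\ell-j)\bigr),\qquad
h=\phi(u_\ell)+\sum_{j=1}^\ell\omega_j\phi(u_j),\qquad x=\frac h{\|h\|},
\]
where $\sum_j\omega_j=1$. The MLP has $L\ge1$ hidden layers of width $m$:
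\[
\psi_0=x,\qquad \psi_i=\sigma(W_i\psi_{i-1})\quad(1\le i\le L),\qquad F_u=\phi(u)^\top V^\top\psi_L .
\]
Here $F_u$ is the logit of token $u$. The activation $\sigma$ is not affine, is locally Lipschitz, and has a derivative of at most polynomial growth. At a kink, backpropagation may use any value obeying the same bound. This covers ReLU, GELU, SiLU, $\tanh$ and $y^2$. As in \citet{huang}, the output softmax is restricted to the \emph{admissible} tokens: $\cR$ when predicting a relation and $\cA$ when predicting an answer.

\subsection{IC-recall task}

\begin{definition}[IC-recall]
A prompt of length $k\in\{1,\dots,n-1\}$ is formed by drawing $r^*\in\cR$ and distinct subjects $s_1,\dots,s_{k+1}$ uniformly, and setting $a_i=r^*(s_i)$. The model decodes twice, at a temperature $T$:
\[
(s_1,a_1,\dots,s_k,a_k)\mapsto\hat r,\qquad (s_1,a_1,\dots,s_k,a_k,\hat r,s_{k+1})\mapsto\hat a .
\]
\end{definition}

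Two choices differ from \citet{huang} in ways that matter. Position enters through a recency bias instead of one-hot vectors, and the relation is emitted before the query is read. Section~\ref{sec:first} also treats their ordering.

Given the prompt, $r^*$ is uniform on the \emph{consistent set} $\cC=\{r: r(s_i)=a_i\text{ for all }i\le k\}$.

\begin{definition}
A model \emph{solves IC-recall up to length $K$ with error $\varepsilon$} if, for some $T>0$ and every prompt of length $k\le K$, the law of $(\hat r,\hat a)$ is within total variation distance $\varepsilon$ of the law of $(r,r(s_{k+1}))$ for $r$ uniform on $\cC$.
\end{definition}

When the demonstrations identify $r^*$, such a model is right with probability at least $1-\varepsilon$. In general its answer error, averaged over $k\le K$, is at most $\varepsilon+(\log M)/K$. Indeed, a posterior sampler errs with probability at most the conditional entropy of $a_{k+1}$, and these entropies sum to at most $\log M$.

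\subsection{Training loss for pretraining}

Each fact gives two sentences, $(s,a,r)$ and $(r,s,a)$. The model predicts the third token from the first two at temperature one:
\begin{equation}\label{eq:loss}
\cL=-\frac1{2N}\sum_{(s,r,a):\,r(s)=a}\bigl[\log P(r\mid s,a)+\log P(a\mid r,s)\bigr].
\end{equation}
We write $I$ for a two-token pretraining input and $Y_I$ for its set of valid completions. For balanced relations, an input $(s,a)$ has $M/n$ valid completions. Pretraining never asks the model to intersect two such sets.

When $W^{KQ}=0$, the input $I=(u,u')$ produces $x_I=p\,\phi(u)+q\,\phi(u')$, where $(p,q)$ is the unit vector proportional to $(e^{-\lambda},2+e^{-\lambda})$. In particular $0<p<q$.

\begin{algorithm}[h]
\caption{Pretraining by gradient descent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} width $m$, step size $\eta$, number of steps $t$.
\STATE \textbf{Initialization:} independent $\mathcal N(0,1)$ entries in $W_1$ and $\mathcal N(0,1/m)$ entries in $W_2,\dots,W_L$; $V=0$ and $W^{KQ}=0$.
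\STATE \textbf{Training:} take $t$ gradient steps of size $\eta/m$ on $\cL$, in all of $(W^{KQ},W_1,\dots,W_L,V)$.
\end{algorithmic}
\end{algorithm}

\section{The pretrained MLP associative memory}
\label{sec:memory}

Let $\kappa_0(c)=c$ and $\kappa_i(c)=\E[\sigma(g)\sigma(g')]$, where $g,g'$ are centered jointly Gaussian with variance $\kappa_{i-1}(1)$ and covariance $\kappa_{i-1}(c)$. Put $\kappa=\kappa_L$, and let $\Phi$ be a feature map on the unit sphere with $\ip{\Phi(x)}{\Phi(x')}=\kappa(\ip x{x'})$. The \emph{kernel model} has $W^{KQ}=0$ and logits $F_u(x)=\ip{\theta_u}{\Phi(x)}$. Let $\theta_t$ and $F_{t,u}$ be its parameters and logits after $t$ gradient steps of size $\eta$ on \eqref{eq:loss}, starting from $\theta_0=0$.

\begin{lemma}\label{lem:kernel}
(a) On $[-1,1]$, $\kappa$ is a power series with nonnegative coefficients, and some coefficient of degree at least two is positive.
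(b) For fixed $t$ and any fixed input, the logits produced by Algorithm~\ref{alg} converge in probability to those of the kernel model as $m\to\infty$.
\end{lemma}

This lemma is standard, and we include a proof in Appendix~\ref{app:memory}. The function that governs in-context behavior is the interaction part of the kernel. For $y,z\ge0$ with $y^2+z^2\le1$, define
\begin{equation}\label{eq:b}
b(y,z)=\kappa(py+qz)-\kappa(py)-\kappa(qz)+\kappa(0)=pq\int_0^y\!\!\int_0^z\kappa''(py'+qz')\,dz'\,dy' .
\end{equation}
By Lemma~\ref{lem:kernel}(a), $\kappa''$ is positive and nondecreasing on $(0,1)$. So $b$ vanishes on the axes, and is nondecreasing and convex in each argument. It is also \emph{strictly supermodular}:
\[
b(y',z')-b(y,z')-b(y',z)+b(y,z)>0\qquad\text{whenever }y<y',\ z<z'.
\]
Set $\alpha=b(p,q)>0$ and $\beta=\kappa(q^2)-\kappa(0)>0$.

\begin{lemma}\label{lem:limit}
For every set $\cR$ of bijections and every $0<\eta\le1/\kappa(1)$, we have $F_{t,u}(x)/\log t\to F^*_u(x)$ as $t\to\infty$. For unit vectors $x$ with all $x_u\ge0$, the limit is
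\begin{align}
F^*_r(x)&=\frac1\alpha\sum_{s,a}\bigl(\one{r(s)=a}-\mu(s,a)\bigr)\,b(x_s,x_a),\label{eq:Fr}\\
F^*_a(x)&=\frac1\alpha\sum_{r,s}\Bigl(\one{r(s)=a}-\frac1n\Bigr)\,b(x_r,x_s)+\sum_s\Bigl(\mu(s,a)-\frac1n\Bigr)E_s(x),\label{eq:Fa}
\end{align}
where, with $B_s=\sum_r b(x_r,x_s)$,
\[
E_s(x)=\frac{B_s+M(\kappa(qx_s)-\kappa(0))}{\alpha+M\beta}-\frac{B_s}\alpha .
\]
\end{lemma}

\textbf{Proof sketch.}
Define $\theta^*_u=\sum_I c(I,u)\Phi(x_I)$, summing over the inputs for which $u$ is admissible, with
\begin{equation}\label{eq:coef}
\begin{aligned}
c((s,a),r)&=\frac{\one{r(s)=a}-\mu(s,a)}\alpha,\\
c((r,s),a)&=\frac{\one{r(s)=a}-\mu(s,a)}\alpha+\frac{\mu(s,a)-1/n}{\alpha+M\beta}.
\end{aligned}
\end{equation}
Bijectivity makes most marginal sums of these coefficients vanish, which gives \eqref{eq:Fr} and \eqref{eq:Fa}. On each pretraining input, every valid completion then beats every invalid one by exactly $1$. The coefficients of invalid completions are nonpositive. These are the optimality conditions of the max-margin problem, and gradient descent converges to its solution in direction. Appendix~\ref{app:memory} gives the full proof.

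\textbf{Remark.}
For $L=1$ and $\sigma(y)=y^2$ we have $\kappa(c)=1+2c^2$ and $b(y,z)=4pq\,yz$. Up to a positive scale and a shift common to all relations, $F_r^*$ is then $\sum_sx_sx_{r(s)}$. This is the relation logit of the MLP constructed by \citet{huang}.

\section{IC-recall after pretraining}
\label{sec:main}

We need one condition on the facts, and only for the second decoding step.

\begin{assumption}\label{assum}
For all $s,a$ we have $|\mu(s,a)-1/n|\le c_0$. Here $c_0>0$ is the constant in \eqref{eq:c0}, which depends only on $\sigma$, $L$ and $\lambda$.
\end{assumption}

Every balanced set of relations satisfies this. So do $M\ge3/c_0$ independent random bijections, with probability tending to one as $n\to\infty$, since a union bound gives failure probability at most $n^2(e/(c_0n))^{c_0M}$.

\begin{theorem}\label{thm:main}
Fix $\sigma$, $L$, $\lambda>0$, $0<\eta\le1/\kappa(1)$ and $\varepsilon,\delta\in(0,1)$, and let $\cR$ satisfy Assumption~\ref{assum}. There is a $t_0$ such that, for every $t\ge t_0$ and all sufficiently large $m$, with probability at least $1-\delta$ the output of Algorithm~\ref{alg} solves IC-recall up to length $n-1$ with error $\varepsilon$.

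If $\cR$ is balanced, one can take $t_0=1$. The guarantee on the law of $\hat r$ holds for every $\cR$, without Assumption~\ref{assum}.
\end{theorem}

We first look at balanced relations, where the dynamics are explicit, and then analyze the two decoding steps.

\subsection{Warm up: balanced relations}
\label{sec:warm}

For balanced $\cR$, each $Y_I$ is a $1/n$ fraction of the admissible tokens. If the logits on $I$ equal $\tau\one{u\in Y_I}$ up to a common shift, differentiating \eqref{eq:loss} gives
\begin{equation}\label{eq:grad}
-\frac{\partial\cL}{\partial F_u(x_I)}=\frac{\one{u\in Y_I}-|Y_I|\,P(u\mid I)}{2N}
=\frac{n}{2N(e^\tau+n-1)}\Bigl(\one{u\in Y_I}-\frac1n\Bigr).
\end{equation}
This is a positive multiple of the coefficients \eqref{eq:coef}. By induction, the kernel model stays on one ray:
\begin{equation}\label{eq:ray}
\theta_t=\tau_t\theta^*,\qquad \tau_0=0,\qquad \tau_{t+1}=\tau_t+\frac{\eta\alpha n}{2N(e^{\tau_t}+n-1)} .
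\end{equation}

Now give this model two demonstrations. Let $r'$ be a relation with $r'(s_1)=a_2$ and $r'(s_2)=a_1$, and write $y_i=x_{s_i}$ and $z_i=x_{a_i}$. Then
\[
\alpha\,(F^*_{r^*}-F^*_{r'})=b(y_2,z_2)+b(y_1,z_1)-b(y_1,z_2)-b(y_2,z_1).
\]
Recency gives $y_1<y_2$ and $z_1<z_2$, so this is positive by supermodularity. The two tokens of a pair need not have equal weight. They only need the same rank within their type.

\subsection{Analysis of the first decoding step}
\label{sec:first}

The following is a form of the inequality of \citet{lorentz} with an explicit gap. It allows one extra subject $s_0$ of small weight.

\begin{lemma}\label{lem:rearrange}
Let $b$ vanish on the axes and be strictly supermodular. Give distinct subjects $s_0,\dots,s_k$ weights $x_{s_i}=y_i$ and distinct answers $a_1,\dots,a_k$ weights $x_{a_j}=z_j$, where
\[
0\le y_0<y_1<\dots<y_k,\qquad 0<z_1<\dots<z_k .
\]
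Give all other subjects and answers weight zero. With $y_{-1}=z_0=0$, put
\[
\Delta_{ij}=b(y_i,z_j)-b(y_{i-1},z_j)-b(y_i,z_{j-1})+b(y_{i-1},z_{j-1}).
\]
Then $H_r=\sum_sb(x_s,x_{r(s)})$ takes the same value on all bijections with $r(s_i)=a_i$ for $1\le i\le k$. On every other bijection it is smaller by at least $\min_{1\le i\le k}\Delta_{ii}>0$.
\end{lemma}

\begin{proof}
Every $\Delta_{ij}$ is nonnegative, and telescoping gives $b(y_i,z_j)=\sum_{i'\le i,\,j'\le j}\Delta_{i'j'}$. Hence
\[
H_r=\sum_{i=0}^k\sum_{j=1}^k\Delta_{ij}J_{ij}(r),\qquad J_{ij}(r)=\bigl|r(\{s_i,\dots,s_k\})\cap\{a_j,\dots,a_k\}\bigr| .
\]
We always have $J_{ij}(r)\le k+1-\max(i,j)$, and a consistent $r$ attains all of these bounds. If $r$ is inconsistent, let $i\ge1$ be the largest index with $r(s_i)\ne a_i$. By injectivity $r(s_i)\notin\{a_i,\dots,a_k\}$, so $J_{ii}(r)\le k-i$.
\end{proof}

In the first decoding step with $W^{KQ}=0$, attention weights strictly increase with position. The residual connection adds weight to $a_k$, which is already the heaviest answer. So Lemma~\ref{lem:rearrange} applies with $y_0=0$. By \eqref{eq:Fr}, $F_r^*$ equals $H_r/\alpha$ plus a term independent of $r$. \emph{The maximizers of $F_r^*$ are therefore exactly the consistent relations.}

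\textbf{Remark.}
In the ordering of \citet{huang}, the query is visible in the first step and plays the role of $s_0$. Their pairwise pattern gives both tokens of a pair the same weight, different pairs different weights, and the query the least weight. After sorting the pairs, Lemma~\ref{lem:rearrange} shows that any such pattern selects $\cC$ with the pretrained memory, for every $k$, depth and activation.

\subsection{Analysis of the second decoding step}

Define
\begin{equation}\label{eq:c0}
\gamma_2=\frac1{2\alpha}\,b\Bigl(\frac{e^{-\lambda}(1-e^{-\lambda})}2,\frac12\Bigr),\qquad c_0=\frac{\gamma_2\min(\alpha,\beta)}{8\kappa(1)} .
\end{equation}

\begin{lemma}\label{lem:second}
Under Assumption~\ref{assum}, for every prompt and every $\hat r$, the second-step logits $F^*$ favor $\hat r(s_{k+1})$ over each other answer by at least $\gamma_2$.
\end{lemma}

\begin{proof}
The coordinates of $h$ are nonnegative and sum to $2$, so $\|h\|\le2$. The query has $h_{s_{k+1}}\ge1$. Every other subject has $h_s\le1/4$, because three later tokens receive more attention. Also $h_{\hat r}\ge e^{-\lambda}(1-e^{-\lambda})$. Writing $y=x_{\hat r}$ and $z=x_{s_{k+1}}$, we obtain
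\[
b(y,z)\ge2\alpha\gamma_2,\qquad \sum_s\frac{x_s}z\le2,\qquad \frac{x_s}z\le\frac14\quad(s\ne s_{k+1}).
\]
The functions $b(y,\cdot)$ and $\kappa(q\,\cdot)-\kappa(0)$ are convex and vanish at zero. The value of each at $x_s$ is therefore at most $x_s/z$ times its value at $z$.

Up to a shift common to all answers, the first term of \eqref{eq:Fa} is $b(y,x_{\hat r^{-1}(a)})/\alpha$. It favors $\hat r(s_{k+1})$ by at least $\frac34b(y,z)/\alpha\ge\frac32\gamma_2$.

The first fraction in $E_s$ lies between $B_s/\alpha$ and $(\kappa(qx_s)-\kappa(0))/\beta$. Both numbers lie between $0$ and $(x_s/z)\kappa(1)/\min(\alpha,\beta)$. Hence $\sum_s|E_s|\le2\kappa(1)/\min(\alpha,\beta)$. The second term of \eqref{eq:Fa} thus changes a logit difference by at most $2c_0\sum_s|E_s|\le\gamma_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many prompts. By Lemmas~\ref{lem:rearrange} and~\ref{lem:second}, the logits $F^*$ have a common positive gap in both steps and are constant on each consistent set. By Lemma~\ref{lem:limit}, $F_t/\log t$ approximates $F^*$ on all these inputs to any prescribed accuracy once $t$ is large. For balanced $\cR$, \eqref{eq:ray} gives $F_t/\tau_t=F^*$ for every $t\ge1$. For each such $t$, Lemma~\ref{lem:kernel}(b) transfers the approximation to all sufficiently wide networks with probability $1-\delta$. Lemma~\ref{lem:temp} in Appendix~\ref{app:helper} then supplies the temperature. Assumption~\ref{assum} was used only in Lemma~\ref{lem:second}.
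\end{proof}

\section{Beyond the kernel limit}
\label{sec:beyond}

\paragraph{Feature learning.}
Call $\cR$ \emph{pairwise uniform} if, for $s\ne s'$ and uniform $r\in\cR$, the pair $(r(s),r(s'))$ is uniform over ordered pairs of distinct answers. Examples are the invertible affine maps of a finite field and the three-subject instance of \citet{huang}. For such $\cR$, every two-example prompt has a competing relation that swaps its answers. Consider the mean-field MLP
\[
F_u(x)=\frac1m\sum_{j=1}^m\ip{v_j}{\phi(u)}\,\ip{w_j}x^2 .
\]
Initialize all $v_j,w_j$ independently from $\mathcal N(0,I_d)$ and set $W^{KQ}=0$. Run gradient descent on \eqref{eq:loss} with step size $\eta m$ for the neurons and $\eta$ for $W^{KQ}$. In this scaling the updates do not vanish as the width grows.

\begin{theorem}\label{thm:feature}
Let $\cR$ be pairwise uniform. For all $\lambda,\eta>0$, $t\ge1$ and $\varepsilon,\delta\in(0,1)$, and all sufficiently large $m$, with probability at least $1-\delta$ the model after $t$ steps solves IC-recall up to length $n-1$ with error $\varepsilon$.
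\end{theorem}

The proof, in Appendix~\ref{app:feature}, finds a basis in which every update is a polynomial with nonnegative coefficients. Sign symmetries then remove all unwanted interactions, and positivity of Gaussian moments fixes the sign of the remaining ones.

\paragraph{Near-optimal size.}
We now drop orthonormality. Split $\R^d$ into three blocks of dimension $d_0$, one per token type. Draw each embedding independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$ within its block.

\begin{theorem}\label{thm:capacity}
Let $\cR$ be balanced with $M\le n^2$, and let $1\le K<n$ and $\varepsilon,\delta\in(0,1)$. Take $L=1$, $\sigma(y)=y^2$, $\lambda=1/K$, and
\[
d_0=\lceil\Lambda N^{1/3}\rceil,\qquad m=\lceil\Lambda N^{2/3}\rceil,\qquad \Lambda=CK^8\varepsilon^{-2}\log^{12}\frac N{\varepsilon\delta},
\]
where $C$ is a large absolute constant. With probability at least $1-\delta$, one step of Algorithm~\ref{alg} with any $\eta>0$ gives a model that solves IC-recall up to length $K$ with error $\varepsilon$. It has $O(\Lambda^2N)$ parameters, embeddings included.
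\end{theorem}

The proof is in Appendix~\ref{app:capacity}. The bound $M\le n^2$ holds whenever two demonstrations identify the relation. At bounded precision, the dependence on $N$ is optimal up to logarithms. For $M=n$, balanced relations form a Latin square, and a solver with $\varepsilon<1/2$ determines that square. There are $\exp(\Omega(N\log n))$ Latin squares \citep[Chapter~17]{vanlint}.

\paragraph{Arbitrary predictors.}
Return to orthonormal embeddings and set $W^{KQ}=0$. Replace the MLP by any measurable map from $\R^d$ to a distribution on $\cR$ and a distribution on $\cA$. In both pretraining and decoding, feed it $x+\nu g$ with fresh noise $g\sim\mathcal N(0,I_d)$. Its \emph{excess loss} is the expectation of \eqref{eq:loss} minus the infimum over all such maps.

\begin{theorem}\label{thm:blackbox}
For all $\lambda>0$ and $K$ there is a constant $C$ such that the following holds for every set $\cR$ of bijections and every $\varepsilon\in(0,1)$. Suppose that $\nu^{-2}\ge C\log(N/\varepsilon)$ and that the excess loss is at most $(\varepsilon/(16N))^2\exp(-6/\nu^2)$. Then, on every prompt of length at most $K$, greedy decoding gives $\hat r\in\cC$ and $\hat a=\hat r(s_{k+1})$ with probability at least $1-\varepsilon$.
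\end{theorem}

For fixed $\lambda,K$ and $\nu^{-2}=C\log(N/\varepsilon)$, an inverse polynomial excess loss suffices. The proof is in Appendix~\ref{app:blackbox}.

\paragraph{What cannot be removed.}
Without the relation token, \eqref{eq:Fa} gives $F^*_a=0$ for every answer when $\cR$ is balanced. The next result, proved in Appendix~\ref{app:negative}, shows that position is needed too, and that storing the facts is not enough.

\begin{proposition}\label{prop:negative}
Let $\cR$ be the invertible affine maps of a field of order $n\ge3$, and let $k=2$.
\begin{enumerate}
\item[(a)] If $\lambda=0$, then $\Pr(\hat r=r^*)\le1/2$ for all values of the weights.
\item[(b)] There is a quadratic MLP whose relation logits equal $\sum_sx_sx_{r(s)}$ on all pretraining inputs, but for which greedy decoding with uniform tie-breaking has $\Pr(\hat r=r^*)\le2/(n-1)$. This holds even if the attention weights depend arbitrarily on the prompt.
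\end{enumerate}
\end{proposition}

\section{Conclusion}

A transformer trained only on single facts can perform Bayesian inference over relations from many demonstrations. Pretraining supplies a supermodular memory, recency supplies a common order on subjects and answers, and the rearrangement inequality combines the two.

The results have several limits. They concern recognizing a stored relation, not learning a new one. They use bijective relations, masked outputs, an explicit relation token and a low temperature. Theorem~\ref{thm:main} gives no polynomial bound on the width, or on the training time for unbalanced relations. Our polynomial bounds and feature-learning result cover only the quadratic activation and more regular sets of relations. Many-to-one relations, and feature learning on arbitrary facts, remain open.

\appendix

\section{Proofs for the pretrained memory}
\label{app:memory}

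\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(a) Suppose $\kappa_{i-1}$ has nonnegative summable coefficients and a positive coefficient of degree at least one, as $\kappa_0$ does. Let $\hat\sigma_j$ be the normalized Hermite coefficients of $y\mapsto\sigma(\sqrt{\kappa_{i-1}(1)}\,y)$. They are square summable, and
\[
\kappa_i(c)=\sum_{j\ge0}\hat\sigma_j^2\Bigl(\frac{\kappa_{i-1}(c)}{\kappa_{i-1}(1)}\Bigr)^j .
\]
Since $\sigma$ is continuous and not affine, $\hat\sigma_j\ne0$ for some $j\ge2$. The claim follows by induction.

(b) Fix a finite set of inputs that includes all pretraining inputs. The notation $\tilde O$ hides powers of $\log m$ and constants independent of $m$. At initialization, given layer $i-1$, the preactivations of the neurons in layer $i$ are independent Gaussian vectors. Their covariance is $\ip x{x'}$ for $i=1$, and the empirical kernel of the previous layer for $i\ge2$. Chebyshev's inequality and induction on $i$ give
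\[
m^{-1}\ip{\psi_i(x)}{\psi_i(x')}\to\kappa_i(\ip x{x'})\quad\text{in probability.}
\]
With probability tending to one, we also have $\|W_1\|_{\rm op}=O(\sqrt m)$, $\|W_i\|_{\rm op}=O(1)$ for $i\ge2$, and all preactivations $O(\sqrt{\log m})$. We work on this event.

We claim that during the first $t$ steps $\|V\|_F=\tilde O(m^{-1/2})$, while every other weight matrix stays within $\tilde O(1/m)$ of its initial value in Frobenius norm. Suppose this holds at some step. Then $x$ has moved by $\tilde O(1/m)$. Going through the layers, each preactivation vector and each $\psi_i$ has moved by $\tilde O(m^{-1/2})$ in Euclidean norm, and $\sigma'=\tilde O(1)$ at all preactivations. Backpropagation bounds the gradient in each preactivation vector by $\tilde O(m^{-1/2})$. So the gradients in $W_i$ and $W^{KQ}$ are $\tilde O(1)$, and the gradient in $V$ is $\tilde O(\sqrt m)$. Multiplying by $\eta/m$ gives the claim at the next step.

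Summing the updates of $V$, the logit of $u$ at step $t$ on a given input is
\[
-\eta\sum_{t'<t}\sum_I\frac{\partial\cL}{\partial F_u(x_I)}\bigg|_{t'}\cdot\frac1m\ip{\psi_L^{(t')}(I)}{\psi_L^{(t)}(\text{input})} .
\]
By the claim, the last factor tends to $\kappa(\ip{x_I}x)$, with $x$ computed at $W^{KQ}=0$. With that replacement, this is the recursion of the kernel model. The derivatives of $\cL$ are continuous in the logits, so induction on $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
\textbf{The logits of $\theta^*$.}
The coefficient $c((s,a),r)$ vanishes when $\mu(s,a)=0$, so we may sum over all pairs:
\[
\ip{\theta_r^*}{\Phi(x)}=\sum_{s,a}c((s,a),r)\,\kappa(px_s+qx_a).
\]
For fixed $r$, the coefficients sum to zero over $s$ and over $a$. We may therefore replace $\kappa(px_s+qx_a)$ by $b(x_s,x_a)$, which gives \eqref{eq:Fr}. For the answers,
\[
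\sum_sc((r,s),a)=0,\qquad\sum_rc((r,s),a)=\frac{M(\mu(s,a)-1/n)}{\alpha+M\beta}.
\]
Substituting $\kappa(px_r+qx_s)=b(x_r,x_s)+\kappa(px_r)+(\kappa(qx_s)-\kappa(0))$ gives \eqref{eq:Fa}.

At a pretraining input, the only nonzero value of $b$ in the relevant formula is $b(p,q)=\alpha$. At an input $(r,s)$, all the terms $E_{s'}$ vanish. Hence, for admissible $u$,
\begin{equation}\label{eq:interp}
F_u^*(x_I)=\one{u\in Y_I}+\text{a constant depending only on }I .
\end{equation}

\textbf{Margins.}
For any $\theta$, let $\bar F_I$ be the average of $F_u(x_I)$ over $u\in Y_I$. For admissible $u\notin Y_I$, put $g_{I,u}(\theta)=\bar F_I-F_u(x_I)$. By \eqref{eq:interp}, $g_{I,u}(\theta^*)=1$. For each $I$, the coefficients $c(I,u)$ sum to zero over $u$, are constant on $Y_I$, and are nonpositive off $Y_I$. For answers, the last property holds because $-\mu/\alpha+(\mu-1/n)/(\alpha+M\beta)\le0$. Therefore
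\begin{equation}\label{eq:dual}
\ip{\theta^*}\theta=\sum_I\sum_{u\notin Y_I}|c(I,u)|\,g_{I,u}(\theta).
\end{equation}

\textbf{Convergence.}
Up to an additive constant, the loss is
\[
\cE(\theta)=\frac1{2N}\sum_I|Y_I|\log\Bigl(\frac1{|Y_I|}\sum_u\exp\bigl(F_u(x_I)-\bar F_I\bigr)\Bigr).
\]
By Jensen's inequality, the terms with $u\in Y_I$ contribute at least $|Y_I|$ to the inner sum. Using this and \eqref{eq:interp}, for every $I$ and $u\notin Y_I$,
\begin{equation}\label{eq:lossbounds}
\cE(\theta)\ge\frac1{2N}\log\bigl(1+e^{-g_{I,u}(\theta)}\bigr)\ge0,\qquad \cE(\theta^*\log t)=O(1/t).
\end{equation}
Constants here may depend on everything except $t$. The function $\cE$ is convex and $\kappa(1)$-smooth. For $\eta\le1/\kappa(1)$, the descent lemma and convexity show that $\cE(\theta_t)$ is nonincreasing and that, for every $\vartheta$,
\begin{equation}\label{eq:gd}
\|\theta_{t+1}-\vartheta\|^2\le\|\theta_t-\vartheta\|^2+2\eta\bigl(\cE(\vartheta)-\cE(\theta_{t+1})\bigr).
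\end{equation}
Sum \eqref{eq:gd} over the first $t$ steps with the fixed comparator $\vartheta=\theta^*\log t$. This gives $\cE(\theta_t)=O(\log^2t/t)$. By \eqref{eq:lossbounds}, every margin satisfies $g_{I,u}(\theta_t)\ge\log t-2\log\log t-O(1)$. Then \eqref{eq:dual} yields
\[
\ip{\theta^*}{\theta^*\log t-\theta_t}\le O(\log\log t).
\]
Let $\rho_t=\|\theta_t-\theta^*\log t\|^2$. Applying \eqref{eq:gd} with $\vartheta=\theta^*\log(t+1)$ gives
\[
\rho_{t+1}\le\rho_t+2\log(1+1/t)\,\ip{\theta^*}{\theta^*\log t-\theta_t}+O(1/t)\le\rho_t+O\Bigl(\frac{\log\log t}t\Bigr).
\]
So $\rho_t=O(\log t\,\log\log t)$, and $\theta_t/\log t\to\theta^*$ in norm.
\end{proof}

\section{Proof of Theorem~\ref{thm:feature}}
\label{app:feature}

Let $D(s,a,r)=\one{r(s)=a}-1/n$. A pairwise uniform set is balanced, so $D$ sums to zero in each of its three indices. We first analyze the limiting dynamics, in which the average over neurons is replaced by an expectation over the initialization of one neuron $(v,w)$.

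\textbf{A change of basis.}
Let $(\xi_i)_{i<n}$ and $(\zeta_j)_{j<n}$ be orthonormal bases of the zero-sum vectors in $\R^\cS$ and $\R^\cA$. Define
\[
\chi_{ij}(r)=\frac1\rho\sum_s\xi_i(s)\zeta_j(r(s)),\qquad\rho=\sqrt{\frac M{n-1}} .
\]
Then $D=\rho\sum_{i,j}\xi_i\otimes\zeta_j\otimes\chi_{ij}$. By pairwise uniformity, the average over $r$ of $\zeta_j(r(s))\zeta_{j'}(r(s'))$ is $\delta_{jj'}/n$ if $s=s'$, and $-\delta_{jj'}/(n(n-1))$ otherwise. Hence
\[
\ip{\chi_{ij}}{\chi_{i'j'}}=\frac M{\rho^2}\,\delta_{ii'}\delta_{jj'}\Bigl(\frac1n+\frac1{n(n-1)}\Bigr)=\delta_{ii'}\delta_{jj'} .
\]
Let $X_i,Y_j,Z'_{ij}$ be the coordinates of $w$ along $\xi_i,\zeta_j,\chi_{ij}$, and let $Y_j',Z_{ij}$ be the coordinates of $v$ along $\zeta_j,\chi_{ij}$. Complete these to an orthonormal coordinate system for $v$ and for $w$, and call the added coordinates \emph{idle}. Initially all coordinates are independent standard Gaussians. Put
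\begin{align*}
P_1&=\sum_{s,a,r}D(s,a,r)\,w_sw_av_r=\rho\sum_{i,j}X_iY_jZ_{ij},\\
P_2&=\sum_{s,a,r}D(s,a,r)\,w_sv_aw_r=\rho\sum_{i,j}X_iY'_jZ'_{ij}.
\end{align*}
We prove two statements by induction on the number of steps.
\begin{enumerate}
\item[(i)] Each step so far has added $g_1\nabla P_1+g_2\nabla P_2$ to $(v,w)$, for deterministic $g_1,g_2>0$ that depend on the step.
\item[(ii)] The entry $\phi(u)^\top W^{KQ}\phi(u')$ depends only on the types of $u,u'$ and on whether $u=u'$.
\end{enumerate}

\textbf{The logits under (i).}
An orthogonal map that preserves $P_1$ and $P_2$ commutes with all the updates. It therefore preserves the law of the neuron. Such maps include a sign flip of any idle coordinate, and a simultaneous sign flip of any one of the groups
\[
(X_i,Z_{i\cdot},Z'_{i\cdot}),\qquad(Y_j,Z_{\cdot j}),\qquad(Y'_j,Z'_{\cdot j}).
\]
Consider a product of one coordinate of $v$ and two coordinates of $w$. Its sign is reversed by one of these flips unless it is $Z_{ij}X_iY_j$ or $Y'_jX_iZ'_{ij}$. So only these products can have nonzero mean. Permuting the indices $i$, or the indices $j$, also preserves $P_1$ and $P_2$, so the two means do not depend on $(i,j)$. It follows that, for every $x$,
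\begin{equation}\label{eq:mf}
F_r(x)=c_1\sum_{s,a}D(s,a,r)\,x_sx_a,\qquad F_a(x)=c_2\sum_{s,r}D(s,a,r)\,x_sx_r,
\end{equation}
where $c_1=2\E[X_1Y_1Z_{11}]/\rho$ and $c_2=2\E[X_1Y_1'Z_{11}']/\rho$.

\textbf{The induction step.}
By (ii), all inputs $(s,a)$ produce $x=p_1\phi(s)+q_1\phi(a)$ with the same $p_1,q_1>0$. The analogous statement holds for the inputs $(r,s)$. By \eqref{eq:mf} and \eqref{eq:grad}, the negative gradient in the logits is a positive multiple of $D$ for each sentence type. Since $D$ has zero marginals,
\[
\sum_{s,a,r}D(s,a,r)\,v_r(p_1w_s+q_1w_a)^2=2p_1q_1P_1,
\]
and the second sentence type gives a positive multiple of $P_2$. This proves (i) for the next step.

By \eqref{eq:mf}, the loss of an input $(u,u')$ is a function of the entries $(u,u')$ and $(u',u')$ of $W^{KQ}$. This function is the same for all inputs of one type. Every pair $(s,a)$ and every pair $(r,s)$ is an input, so (ii) is preserved as well.

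\textbf{Positivity.}
In our coordinates, $\nabla P_1$ and $\nabla P_2$ have nonnegative coefficients. So each coordinate is a polynomial in the initial coordinates whose coefficients are nonnegative and nondecreasing in $t$. For $t\ge1$, the polynomial $Z_{11}$ contains the monomial $X_1(0)Y_1(0)$. Thus $X_1Y_1Z_{11}$ contains $X_1(0)^2Y_1(0)^2$ with a positive coefficient. Every monomial in independent centered Gaussians has nonnegative mean, so $c_1>0$. The same argument gives $c_2>0$.

\textbf{Decoding.}
By (ii), in the first step the weights of $s_1,\dots,s_k$ strictly increase with position, and so do those of $a_1,\dots,a_{k-1}$. The residual connection makes $a_k$ the heaviest answer. Lemma~\ref{lem:rearrange} with $b(y,z)=yz$ shows that the maximizers of $F_r$ are exactly $\cC$. In the second step, $F_a=c_2x_{\hat r}x_{\hat r^{-1}(a)}$ up to a common shift. The query is the unique heaviest subject, so $\hat r(s_{k+1})$ is the unique maximizer.

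\textbf{Finite width.}
At step $t$, every neuron is the same polynomial function of its own initialization. The degree is bounded in terms of $t$, and the coefficients are random. Suppose that these coefficients and $W^{KQ}$ converge in probability to their values in the limiting dynamics. The law of large numbers for the moments of the initialization then shows that $m^{-1}\sum_jv_j\otimes w_j\otimes w_j$ converges to its limiting value. The coefficients and $W^{KQ}$ at the next step are continuous functions of these quantities. By induction, the logits on all prompts converge in probability, and Lemma~\ref{lem:temp} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:capacity}}
\label{app:capacity}

We use hypercontractivity: a polynomial $Q$ of degree at most $j$ in independent uniform signs and standard Gaussians satisfies $\|Q\|_\ell\le(\ell-1)^{j/2}\|Q\|_2$ for $\ell\ge2$. For signs this is Theorem~9.21 of \citet{odonnell}, and Gaussians follow by the central limit theorem. Below, $c$ and $C$ denote positive absolute constants.

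\textbf{The trained logits.}
Let $D$ be as in Appendix~\ref{app:feature}, let $\Gamma_{uu'}=\ip{\phi(u)}{\phi(u')}$, and let $w_j$ be the rows of $W_1$. Since $V=0$ initially, the first step changes only $V$. Tokens of different types have orthogonal unit embeddings, so we still have $x_I=p\phi(u)+q\phi(u')$. Apply \eqref{eq:grad} with $\tau=0$ and use that $D$ has zero marginals. Up to one positive constant, the logit of $o\in\cR\cup\cA$ is $G_o(h)/\|h\|^2$, where
\[
G_o(h)=\frac1m\sum_j(w_j^\top A_ow_j)\ip{w_j}h^2,
\]
\[
A_r=\sum_{s',a',r'}D(s',a',r')\Gamma_{rr'}\,\phi(s')\phi(a')^\top,\qquad
A_a=\sum_{s',a',r'}D(s',a',r')\Gamma_{aa'}\,\phi(s')\phi(r')^\top .
\]
Both matrices have trace zero. Write $h=\sum_uh_u\phi(u)$, where $h_u\ge0$ is now the attention plus residual weight of $u$, so that $\sum_uh_u=2$. Then $G_o(h)=\sum_{u,u'}h_uh_{u'}X_{uu'o}$, with
\[
X_{uu'o}=\frac1m\sum_j(w_j^\top A_ow_j)\ip{w_j}{\phi(u)}\ip{w_j}{\phi(u')}.
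\]

\textbf{Mean and variance.}
Wick's formula gives $\E[X_{uu'o}\mid\phi]=\phi(u)^\top(A_o+A_o^\top)\phi(u')$. This is zero unless $u,u',o$ consist of one subject $s$, one answer $a$ and one relation $r$. In that case it equals
\[
\hat D(s,a,r)=\sum_{s',a',r'}D(s',a',r')\,\Gamma_{ss'}\Gamma_{aa'}\Gamma_{rr'} .
\]
The products $\Gamma_{ss'}\Gamma_{aa'}\Gamma_{rr'}$ are orthogonal in $L^2$. The one indexed by $(s,a,r)$ equals $1$, and one that differs from it in $i$ indices has second moment $d_0^{-i}$. Summing $D^2$ along lines, along planes and over the whole tensor gives $\E\hat D=D$ and
\[
\operatorname{Var}\hat D\le\frac{2+M/n}{d_0}+\frac{n+2M}{d_0^2}+\frac N{d_0^3}\le\frac7\Lambda .
\]
Here we used $n\le M\le n^2$, which implies $M/n\le N^{1/3}$ and $M\le N^{2/3}$. The lower bound on $M$ follows from balance.

The three blocks are independent, and $\E\Gamma_{uu'}=0$ for $u\ne u'$. So the same orthogonality gives $\E\|A_o\|_F^2\le M+N/d_0\le2N^{2/3}$. As $A_o$ has trace zero, $\E_w(w^\top A_ow)^2\le2\|A_o\|_F^2$. H\"older's inequality and hypercontractivity then give $\operatorname{Var}(X_{uu'o}\mid\phi)\le C\|A_o\|_F^2/m$. Altogether, $\operatorname{Var}X_{uu'o}\le C/\Lambda$.

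Each $X_{uu'o}$ is a polynomial of degree at most $10$, and there are at most $27N^3$ of them. Apply hypercontractivity with $\ell=\log(27N^3/\delta)$, Markov's inequality and a union bound. With probability at least $1-\delta$, all of them are within
\[
\iota=C\Lambda^{-1/2}\log^5(N/\delta)
\]
of their means. On this event, for every input,
\[
\Bigl|G_r(h)-2\sum_{s,a}D(s,a,r)h_sh_a\Bigr|\le4\iota,\qquad
\Bigl|G_a(h)-2\sum_{s,r}D(s,a,r)h_sh_r\Bigr|\le4\iota .
\]

\textbf{Decoding.}
Inputs have at most $4K$ tokens and $\lambda=1/K$. So every attention weight is at least $c/K$, and any two differ by at least $c/K^2$. Lemma~\ref{lem:rearrange} with $b(y,z)=yz$ shows that the main term of $G_r$ is constant on $\cC$ and has gap at least $c/K^4$. In the second step, the main term of $G_a$ has gap at least $2h_{\hat r}(1-1/4)\ge c/K$.

We also have $1/2\le\|h\|\le2$. For the lower bound, the last token has weight at least $1$. The other tokens of its type have total weight at most $1/2$, since each is followed by a heavier token of another type.

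The logits therefore have gaps at least $(cK^{-4}-8\iota)/4$, and they vary by at most $32\iota$ on $\cC$. Taking the constant in $\Lambda$ large makes $\iota$ a sufficiently small multiple of $\varepsilon K^{-4}/\log(4N/\varepsilon)$, and Lemma~\ref{lem:temp} applies. The number of parameters is $6md_0+9d_0^2+3d_0(2n+M)=O(\Lambda^2N)$.\qed

\section{Proof of Theorem~\ref{thm:blackbox}}
\label{app:blackbox}

Write $\tilde x=x+\nu g$. Let $\pi$ be the given predictor and $\xi$ its excess loss. All the vectors $x_I$ have unit norm, so Bayes' rule gives the optimal predictor:
\[
\pi^*(r\mid\tilde x)\propto\sum_s\exp\frac{p\tilde x_s+q\tilde x_{r(s)}}{\nu^2},\qquad
\pi^*(a\mid\tilde x)\propto\sum_r\exp\frac{p\tilde x_r+q\tilde x_{r^{-1}(a)}}{\nu^2}.
\]
For each sentence type, the mean of $\mathrm{KL}(\pi^*\|\pi)$ over noisy pretraining inputs is at most $2\xi$.

\textbf{The optimal predictor has a gap.}
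There is a $\gamma\in(0,1]$, depending only on $\lambda$ and $K$, with the following properties. In the first step, the sequences $0,x_{s_1},\dots,x_{s_k}$ and $0,x_{a_1},\dots,x_{a_k}$ have increments at least $\gamma$. In the second step, $x_{\hat r}\ge\gamma$, and the query outweighs every other subject by at least $\gamma$. Choose $C$ so large that
\[
6N\exp\Bigl(-\frac{\gamma^2}{32\nu^2}\Bigr)\le\frac\varepsilon4,\qquad N\exp\Bigl(-\frac{p\gamma}{2\nu^2}\Bigr)\le\frac12 .
\]
In each step, with probability at least $1-\varepsilon/4$, we have $\nu|g_u|\le\gamma/4$ for all tokens $u$. We work on this event.

In the first step, take $r\notin\cC$ and let $i$ be the largest index with $r(s_i)\ne a_i$. The terms indexed by $s_{i+1},\dots,s_k$ are the same for $r$ and $r^*$. Each remaining term of $r$ pairs a subject outside $\{s_{i+1},\dots,s_k\}$ with an answer outside $\{a_{i+1},\dots,a_k\}$, and this pair is not $(s_i,a_i)$. The term is therefore at most $\exp(-p\gamma/(2\nu^2))$ times the term of $r^*$ at $s_i$. The latter is at least $1$. So the unnormalized score of $r^*$ exceeds that of $r$ by at least $1/2$.

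In the second step, the term of the pair $(\hat r,s_{k+1})$ is at least $1$ and dominates every other term by the same factor. So the score of $\hat r(s_{k+1})$ exceeds that of each other answer by at least $1/2$. In both steps the normalizing sum is at most $N\exp(2/\nu^2)$. Hence, under $\pi^*$, some correct token beats every incorrect token in probability by at least
\[
\Delta=\frac{\exp(-2/\nu^2)}{2N}.
\]

\textbf{Change of measure.}
If greedy decoding of $\pi$ errs on this event, then $\|\pi-\pi^*\|_1\ge\Delta$. By Pinsker's inequality, $\tilde x$ lies in the set $\mathcal B=\{\mathrm{KL}(\pi^*\|\pi)\ge\Delta^2/2\}$. Let $P$ be the law of the noisy pretraining inputs of the relevant type. It is a mixture of the Gaussians $P_I=\mathcal N(x_I,\nu^2I_d)$, and Markov's inequality gives $P(\mathcal B)\le4\xi/\Delta^2$.

The test input has law $Q=\mathcal N(x,\nu^2I_d)$. Since $x$ and $x_I$ are unit vectors with $\ip x{x_I}\ge0$, Cauchy--Schwarz gives
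\[
Q(\mathcal B)^2\le P_I(\mathcal B)\exp\bigl(\|x-x_I\|^2/\nu^2\bigr)\le P_I(\mathcal B)\exp(2/\nu^2).
\]
Averaging over $I$ yields $Q(\mathcal B)\le4N\exp(3/\nu^2)\sqrt\xi\le\varepsilon/4$. Each step thus fails with probability at most $\varepsilon/2$, the second conditionally on any $\hat r$.\qed

\section{Proof of Proposition~\ref{prop:negative}}
\label{app:negative}

(a) Swapping $s_1$ and $s_2$ in the prompt gives an equally likely prompt whose unique consistent relation is different. When $\lambda=0$, the swap does not change $h$. So the success probabilities on the two prompts sum to at most one.

(b) Let $\Psi(x)$ be the sum of $x_ux_{u'}$ over unordered pairs of distinct subjects and unordered pairs of distinct answers. Define
\[
H_r(x)=\sum_sx_sx_{r(s)},\qquad H'_r(x)=H_r(x)+\one{r\text{ is a translation}}\,\Psi(x).
\]
Each $H'_r$ is a quadratic form, hence a linear combination of squares, so a quadratic MLP realizes these logits. On pretraining inputs $\Psi=0$.

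Any attention pattern gives a vector $x$ with nonnegative coordinates. If $\Psi(x)=0$, then at most one subject and one answer have positive weight. At least $n-1$ relations then tie for the maximum.

Suppose instead that $\Psi(x)>0$. Sort the subject weights as $y_1\ge y_2\ge\cdots$ and the answer weights as $z_1\ge z_2\ge\cdots$. For every $r$, the rearrangement inequality gives
\[
H_r\le\sum_iy_iz_i\le y_1z_1+\frac12\sum_{i\ge2}(y_i^2+z_i^2)\le y_1z_1+\frac\Psi2 .
\]
The translation that sends the heaviest subject to the heaviest answer has logit at least $y_1z_1+\Psi$. So the output is a translation.

Thus, if $r^*$ is not a translation, it is returned with probability at most $1/(n-1)$. It is a translation with probability $1/(n-1)$.\qed

\section{Helper lemma}
\label{app:helper}

\begin{lemma}\label{lem:temp}
Let $\gamma>0$, $\varepsilon\in(0,1)$ and $T=\gamma/\log(4N/\varepsilon)$. Suppose that on every prompt of length at most $K$:
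\begin{enumerate}
\item[(i)] each consistent relation has logit at least $\gamma$ above each inconsistent one;
\item[(ii)] the logits of consistent relations differ by at most $\varepsilon T/2$;
\item[(iii)] for every $\hat r$, the answer $\hat r(s_{k+1})$ has logit at least $\gamma$ above each other answer.
\end{enumerate}
Then the model solves IC-recall up to length $K$ with error $\varepsilon$. Conditions (i) and (ii) alone give the guarantee for $\hat r$.
\end{lemma}

\begin{proof}
Decode at temperature $T$. By (i), $\Pr(\hat r\notin\cC)\le Me^{-\gamma/T}\le\varepsilon/4$. By (ii), conditionally on $\hat r\in\cC$, each consistent relation has probability at least $e^{-\varepsilon/2}/|\cC|$. This conditional law is therefore within $\varepsilon/2$ of uniform. By (iii), $\Pr(\hat a\ne\hat r(s_{k+1}))\le ne^{-\gamma/T}\le\varepsilon/4$. The three errors sum to at most $\varepsilon$.
\end{proof}

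\end{document}
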